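# A SHORT PROOF OF THE GENERALIZATION BOUND FOR LIPSCHITZ POLYNOMIAL GRAPH FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Towards the Universal Learning Principle for Graph Neural Networks* bounds the population error of a polynomial graph filter on a continuous graph by its training error on a sampled graph. We give a short proof, with the same constant in the complexity term, a better dimension factor in the Lipschitz term, and an explicit remainder. One algebraic identity reduces the sampling error of all filters to that of a single fixed function, which Hoeffding's inequality controls. A telescoping sum gives the complexity term. The proof uses no convergence theorem for graph Laplacians and no smoothness of the graph. The printed theorem omits boundedness hypotheses on which its proof relies. We assume a weaker form of them and show that they cannot simply be dropped.

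## 1 INTRODUCTION

Spectral graph neural networks (GNNs) apply a polynomial in the normalized adjacency matrix to the node features. The paper *Towards the Universal Learning Principle for Graph Neural Networks*, cited below as ULP, proposes to constrain the $\ell_1$ norm of the coefficients and the Lipschitz constant of this polynomial. Its main result (Theorem 2 there) is that these constraints give a generalization bound in which the order $K$ enters only through $\sqrt{\log K}$.

The original proof has two parts. The first bounds a Rademacher complexity by a reduction to coordinates and Massart's lemma. The second imports the convergence theorem for graph Laplacians of Rosasco et al. (2010), which is proved in a Sobolev space, and then passes from a scalar Lipschitz bound to an operator bound. That passage needs justification, because the empirical and continuous operators are not given as self-adjoint operators on a common Hilbert space. Both parts also replace sample averages by integrals and leave the errors inside a sign "$\lesssim$".

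We never compare the two operators in norm. Every function in the range of the continuous adjacency operator is a linear functional of the kernel row $\tilde A(\mathbf x,\cdot)$. It therefore suffices to control one propagation step, applied to this row and to the feature vector.

The contributions are as follows: 1) We prove the bound from three short lemmas, uniformly over the parameters. The whole proof is Appendices A.1–A.4. 2) We remove the smoothness and strict positivity that the imported theorem requires, and make the error in "$\lesssim$" explicit. 3) We show by examples that the printed statement needs additional hypotheses, and that its hidden constant cannot depend on the graph function alone.

## 2 PRELIMINARIES

**Notations.** Let $(\mathbf x_i,y_i)$, $i\in[n]$, be i.i.d. in $\mathcal X\times\{-1,1\}$, with $\mathcal X\subset\mathbb R^d$. The first $n_l$ labels are observed. The features have law $p$, and each coordinate has second moment at most $c_{\mathcal X}^2$. The norm of a function is its $L^2(p)$ norm. For $v\in\mathbb R^n$ and $m\le n$, put $\|v\|_m^2=\frac1m\sum_{i\le m}v_i^2$. For $\delta\in(0,1)$, put $t=\log(2/\delta)$.

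**Continuous and sampled graphs.** The graph function $A\ge0$ is symmetric and measurable, with degree $D(\mathbf x)=\int A(\mathbf x,\mathbf x')\,dp(\mathbf x')$. We assume that $A$ is bounded and $D$ is bounded away from zero. After rescaling $A$, which does not affect the normalized graph, this reads

$$0\le A\le\kappa,\qquad D\ge1. \tag{1}$$

Except in Propositions 2 and 3, we also assume

$$\|\mathbf x\|\le r\quad\text{on }\mathcal X. \tag{2}$$

Both conditions hold in the setting of the theorem that ULP imports. The letters $C,C_0,C_1$ denote constants that depend only on $\kappa$, and $C$ may change from line to line. Define

$$\tilde A(\mathbf x,\mathbf x')=\frac{A(\mathbf x,\mathbf x')}{\sqrt{D(\mathbf x)D(\mathbf x')}},\qquad Tu(\mathbf x)=\int\tilde A(\mathbf x,\mathbf x')u(\mathbf x')\,dp(\mathbf x').$$

The sampled graph has weights $\mathbf A_{ij}=A(\mathbf x_i,\mathbf x_j)$ for $i\ne j$, and any loop weights in $[0,\kappa]$. Its normalized adjacency matrix is $T_n=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, where $\mathbf D$ is the degree matrix and $0^{-1/2}=0$.

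Cauchy–Schwarz for the measure $A\,dp\,dp$ gives $|\langle u,Tv\rangle|\le\|u\|\|v\|$, and the same argument applies to $T_n$. Thus both are self-adjoint contractions. Since its kernel is bounded, $T$ is compact and has an orthonormal eigenbasis.

**Graph Neural Networks.** We write filters in the variable $s=1-\lambda$, where $\lambda$ is the Laplacian frequency. Let $g(s)=\sum_{k=0}^K\theta_ks^k$ and $f(\mathbf x)=\langle\mathbf w,\mathbf x\rangle$. Call $(\mathbf w,\boldsymbol\theta)$ *admissible* if

$$\|\mathbf w\|\le B,\qquad\|\boldsymbol\theta\|_1=\sum_k|\theta_k|\le M,\qquad g\text{ is }L_M\text{-Lipschitz on }[-1,1].$$

Let $Su=(u(\mathbf x_i))_{i\in[n]}$ denote sampling. The continuous and the empirical predictors are

$$h=g(T)f,\qquad\hat h(\mathbf x_i)=(g(T_n)Sf)_i.$$

As in ULP, the two errors are

$$R(h)=\Pr(yh(\mathbf x)\le0),\qquad\hat R(h)=\frac1{n_l}\sum_{i\le n_l}\min\bigl(1,\max(0,1-y_ih(\mathbf x_i))\bigr).$$

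**Standard tools.** We use the following two general inequalities.

*Hoeffding's inequality* (Pinelis, 1994, Theorem 3.5). If $\xi_1,\dots,\xi_m$ are independent centered random vectors of norm at most $b$ in a separable Hilbert space, then $\Pr(\|\sum_j\xi_j\|\ge s)\le2\exp(-s^2/(2mb^2))$ for $s>0$.

*The margin bound* (Mohri et al., 2018, Theorem 5.8, with margin 1). For a fixed class $\mathcal H$ of real functions, let $\mathfrak R(\mathcal H)=\frac1{n_l}\mathbb E\sup_{h\in\mathcal H}\sum_{i\le n_l}\sigma_ih(\mathbf x_i)$. The expectation is over the sample and independent uniform signs $\sigma_i$. With probability at least $1-\delta/2$, every $h\in\mathcal H$ satisfies

$$R(h)\le\hat R(h)+2\mathfrak R(\mathcal H)+\sqrt{t/(2n_l)}. \tag{3}$$

## 3 RELATED WORKS

### 3.1 CONVERGENCE OF GRAPH FILTERS

Rosasco et al. (2010) prove convergence of graph Laplacians for smooth graph functions that are bounded away from zero on a bounded domain. We take from them the use of concentration in a Hilbert space. Keriven et al. (2020) work under (1) with piecewise Lipschitz kernels. They treat a fixed network by chaining, and assume that $\sum_kk|\theta_k|(2\kappa)^k$ converges. Maskey et al. (2021) obtain operator-norm bounds for filters with a Lipschitz derivative.

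Closest to our argument is the transferability inequality of Levie et al. (2021), which compares a filter on two spaces one eigenfunction at a time. Inequality (9) below is that idea. Summing it in squares is the classical proof that Lipschitz functions respect the Hilbert–Schmidt norm (see Aleksandrov and Peller, 2016). Our addition is identity (8), which first splits off one propagation step on each side of the filter.

### 3.2 GENERALIZATION BOUNDS FOR GNNS

Transductive bounds, such as those of Esser et al. (2021) and Martirosyan et al. (2026), concern the unlabeled nodes of one fixed graph. ULP bounds the error over the whole input space, and we know of no other proof of its bound. We keep its decomposition of the risk and its use of (3). For the complexity term we use a weighted sum of squared differences of powers, a device from Stein's (1961) maximal ergodic theorem.

## 4 SAMPLING PRINCIPLE FOR GRAPH FILTERS

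The error of one propagation step is $\Delta=T_nS-ST$. We measure it on the single vector-valued function

$$\Psi(\mathbf x)=\bigl(\mathbf x/r,\ \tilde A(\mathbf x,\cdot)\bigr)\in\mathbb R^d\oplus L^2(p),$$

whose values have norm at most $1+\kappa$. Put

$$\varepsilon_i=\Bigl\|\sum_j(T_n)_{ij}\Psi(\mathbf x_j)-\int\tilde A(\mathbf x_i,\mathbf x)\Psi(\mathbf x)\,dp(\mathbf x)\Bigr\|.$$

Since $f(\mathbf x)=\langle(r\mathbf w,0),\Psi(\mathbf x)\rangle$ and $Tu(\mathbf x)=\langle(0,u),\Psi(\mathbf x)\rangle$, we have

$$|(\Delta f)_i|\le Br\,\varepsilon_i,\qquad|(\Delta Tu)_i|\le\|u\|\,\varepsilon_i\quad\text{for all }u\in L^2(p). \tag{4}$$

The vector $\varepsilon$ does not involve $\mathbf w$, $\boldsymbol\theta$ or $K$. The first lemma, which is deterministic, says that it controls every admissible predictor at every node.

**Lemma 1.** *Suppose that all entries of $T_n$ are at most $2\kappa/n$. Then for all admissible $(\mathbf w,\boldsymbol\theta)$ and all $i\in[n]$,*

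$$|\hat h(\mathbf x_i)-h(\mathbf x_i)|\le CB\bigl(Mr+L_M\sqrt d\,c_{\mathcal X}\bigr)\bigl(\varepsilon_i+\|\varepsilon\|_n\bigr). \tag{5}$$

The second says that $\varepsilon$ has size $n^{-1/2}$, even when averaged over the labeled nodes alone.

**Lemma 2.** *There is $C_0$ such that, for $n\ge C_0t$, the following holds with probability at least $1-\delta/2$. All entries of $T_n$ are at most $2\kappa/n$, and*

$$\|\varepsilon\|_{n_l}+\|\varepsilon\|_n\le C\sqrt{t/n}. \tag{6}$$

Appendices A.1 and A.2 contain the proofs.

## 5 GENERALIZATION ANALYSIS

Let $\mathcal H_{\mathcal X}$ be the class of continuous predictors $h$ with admissible parameters. Put $\ell_0=1$ and $\ell_K=2+\log(2K-1)$ for $K\ge1$. Then $\ell_K<2\log(2K+2)$. For $K\ge1$ this follows from $(2K+2)^2\ge12(2K-1)$ and $12>e^2$.

**Lemma 3.** $\mathfrak R(\mathcal H_{\mathcal X})\le BMc_{\mathcal X}\sqrt{d\,\ell_K/n_l}$.

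Together, the three lemmas give the main theorem.

**Theorem 1.** *Assume (1) and (2). There is a constant $C$, depending only on $\kappa$, such that with probability at least $1-\delta$, simultaneously for all admissible $(\mathbf w,\boldsymbol\theta)$,*

$$R(h)\le\hat R(\hat h)+2BMc_{\mathcal X}\sqrt{\frac{2d\log(2K+2)}{n_l}}+BCL_M\sqrt d\,c_{\mathcal X}\sqrt{\frac{\log(2/\delta)}n}+\rho, \tag{7}$$

*where*

$$\rho=\sqrt{\frac{\log(2/\delta)}{2n_l}}+C(1+BMr)\sqrt{\frac{\log(2/\delta)}n}.$$

Lemma 3 and Theorem 1 are proved in Appendices A.3 and A.4.

Theorem 2 of ULP is (7) with two changes. Its Lipschitz term has $d$ in place of $\sqrt d$. In place of $\rho$ it has the sign "$\lesssim$", which allows an error $\mathcal O(\sqrt{\log(1/\tau)/n_l})$ with an additional failure probability $\mathcal O(\tau)$. Since $n_l\le n$, that statement follows by applying Theorem 1 with $\max(\delta,\tau)$ in place of $\delta$.

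ULP does not specify its hidden constant, and the quantities discarded in its proof scale with $\mathbf w$ and $\boldsymbol\theta$. Our constant depends only on $\kappa$ and $BMr$. In particular, it is independent of $K$ and $L_M$.

The application to ULP's model APGNN follows at once.

**Proposition 1.** *Let $0<\alpha<1$. Inequality (7) holds uniformly over the filters with $\theta_k=\beta_k\alpha^k$ and $|\beta_k|\le1$, with $M=(1-\alpha^{K+1})/(1-\alpha)$ and $L_M=\alpha/(1-\alpha)^2$.*

*Proof.* We have $\|\boldsymbol\theta\|_1\le\sum_{k=0}^K\alpha^k$ and $|g'|\le\sum_{k\ge1}k\alpha^k$. (ULP prints $\alpha^K$ in $M$, but the sum has $K+1$ terms.) □

One may instead read the original theorem at a fixed confidence level. The same proof then needs only second moments of the features, and the remainder is free of $B$ and $M$.

**Proposition 2.** *Assume (1) but not (2). Then Theorem 1 holds with $C$ replaced by a constant $C'$ depending only on $\kappa$ and $\delta$, and with $\rho=C'/\sqrt{n_l}$.*

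The printed theorem assumes only that $A$ and $D$ are nonnegative and that the features have second moments. In that generality it is false.

**Proposition 3.** *The bound of ULP fails in each of the following cases.*

1. *The degree is positive but not bounded below, although $A$ and $\mathcal X$ are bounded.*
2. *The features have only finite second moments, and the constants are independent of $\delta$ and $\tau$.*
3. *Conditions (1) and (2) hold with $\kappa=r=1$, but both $C$ and the hidden constant depend only on $A$.*

Propositions 2 and 3 are proved in Appendices A.5 and A.6. Theorem 1 does not use them.

## 6 CONCLUSION

The generalization bound of ULP follows from one identity, one application of Hoeffding's inequality and one telescoping sum, combined with the standard margin bound. The argument covers every bounded measurable graph function whose degree is bounded below. We have not decided a sharper question: whether constants that may depend arbitrarily on $p$ can be made independent of $\delta$, $B$ and $M$ simultaneously.

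## REFERENCES

A. B. Aleksandrov and V. V. Peller. Operator Lipschitz functions. *Russian Mathematical Surveys*, 71, 2016.

P. Esser, L. Chennuru Vankadara, and D. Ghoshdastidar. Learning theory can (sometimes) explain generalisation in graph neural networks. *NeurIPS*, 2021.

N. Keriven, A. Bietti, and S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.

R. Levie, W. Huang, L. Bucci, M. Bronstein, and G. Kutyniok. Transferability of spectral graph convolutional neural networks. *JMLR*, 22, 2021.

V. A. Martirosyan, D. Malitesta, H. Talbot, J. H. Giraldo, and F. D. Malliaros. Generalization bounds for spectral GNNs via Fourier domain analysis. arXiv:2604.00918, 2026.

S. Maskey, R. Levie, and G. Kutyniok. Transferability of graph neural networks: an extended graphon approach. arXiv:2109.10096, 2021.

M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

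I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

L. Rosasco, M. Belkin, and E. De Vito. On learning with integral operators. *JMLR*, 11:905–934, 2010.

E. M. Stein. On the maximal ergodic theorem. *PNAS*, 47, 1961.

ULP. *Towards the Universal Learning Principle for Graph Neural Networks*. Manuscript.

## A APPENDIX

### A.1 PROOF FOR LEMMA 1

Write $g(s)=\theta_0+\theta_1s+s^2G(s)$ and put $Q=G(T_n)ST-STG(T)$. Substituting $\Delta=T_nS-ST$ and cancelling terms verifies that

$$\hat h-Sh=\theta_1\Delta f+\Delta TG(T)f+T_n\bigl(G(T_n)\Delta f+Qf\bigr). \tag{8}$$

Only $Qf$ is not directly covered by (4). Let $\Lambda=\sup_{[-1,1]}|G'|$, and let $(\phi_k)$ be an orthonormal eigenbasis of $T$, with eigenvalues $s_k$. Diagonalizing $T_n$ gives

$$\|Q\phi_k\|_n=\|(G(T_n)-G(s_k))ST\phi_k\|_n\le\Lambda\|(T_n-s_k)ST\phi_k\|_n=\Lambda\|\Delta T\phi_k\|_n. \tag{9}$$

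By (4) and Parseval's identity, $\sum_k(\Delta T\phi_k)_i^2\le\varepsilon_i^2$ for each $i$. The map $ST:L^2(p)\to\mathbb R^n$ is bounded, and hence so is $Q$. Expanding $f$ in the eigenbasis and applying Cauchy–Schwarz gives

$$\|Qf\|_n\le\Lambda\|f\|\,\|\varepsilon\|_n.$$

The hypothesis on the entries gives $|(T_nv)_i|\le2\kappa\|v\|_n$ for every $v$. With $\Gamma=\sup_{[-1,1]}|G|$ and $\|f\|\le Br$, equations (4) and (8) now yield

$$|\hat h(\mathbf x_i)-h(\mathbf x_i)|\le(|\theta_1|+\Gamma)Br\,\varepsilon_i+2\kappa\bigl(\Gamma Br+\Lambda\|f\|\bigr)\|\varepsilon\|_n. \tag{10}$$

We have $|\theta_1|+\Gamma\le\sum_{k\ge1}|\theta_k|\le M$, so it remains to bound $\Lambda$. The function $N(s)=s^2G(s)$ has derivative $g'(s)-g'(0)$. Hence $|N'(s)|\le2L_M$ and $|N(s)|\le2L_M|s|$, and

$$|G'(s)|=\left|\frac{N'(s)}{s^2}-\frac{2N(s)}{s^3}\right|\le\frac{6L_M}{s^2}\qquad(0<|s|\le1). \tag{11}$$

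For $|s|\le\frac12$ we use instead $|G'(s)|\le\sum_{j\ge1}j2^{1-j}|\theta_{j+2}|\le M$. Therefore $\Lambda\le M+24L_M$. Since $\|f\|\le B\min(r,\sqrt d\,c_{\mathcal X})$, inequality (10) implies (5). □

### A.2 PROOF FOR LEMMA 2

Let $F=(1,\Psi/\sqrt D)$, whose values have norm at most $2+\kappa$, and put

$$\eta_i=\Bigl\|\frac1n\sum_j\mathbf A_{ij}F(\mathbf x_j)-\int A(\mathbf x_i,\mathbf x)F(\mathbf x)\,dp(\mathbf x)\Bigr\|.$$

Given $\mathbf x_i$, the terms $\mathbf A_{ij}F(\mathbf x_j)$ with $j\ne i$ are independent and bounded, and the integral is their mean. The index $j=i$ contributes at most $C/n$. Integrating Hoeffding's tail bound therefore gives $\mathbb E\exp(n\eta_i^2/C_1)\le2$ for a suitable $C_1$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\frac1m\sum_{i\le m}\exp(n\eta_i^2/C_1)\le\frac8\delta\le\exp(3t)\qquad\text{for both }m=n_l\text{ and }m=n.$$

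On this event, Jensen's inequality gives $\|\eta\|_m^2\le3C_1t/n$ for both values of $m$. Keeping a single summand gives $\eta_i^2\le C_1(3t+\log n)/n$ for every $i$. This is at most $\frac14$ when $n\ge C_0t$ and $C_0$ is large, because $t\ge\log2$.

Let $\hat D_i=\frac1n\sum_j\mathbf A_{ij}$. The first component of $F$ shows that $|\hat D_i-D(\mathbf x_i)|\le\eta_i$, so $\hat D_i\ge\frac12$. Hence $n(T_n)_{ij}=\mathbf A_{ij}(\hat D_i\hat D_j)^{-1/2}\le2\kappa$. The partial derivatives of $(a,b)\mapsto(ab)^{-1/2}$ have modulus at most $2$ on $[\frac12,\infty)^2$, so

$$\left|(T_n)_{ij}-\frac{\mathbf A_{ij}}{n\sqrt{D(\mathbf x_i)D(\mathbf x_j)}}\right|\le\frac{2\kappa}n(\eta_i+\eta_j).$$

Make this replacement in the vector defining $\varepsilon_i$. The result is the second component of the vector defining $\eta_i$, divided by $\sqrt{D(\mathbf x_i)}\ge1$. Thus

$$\varepsilon_i\le\eta_i+\frac{2\kappa}n\sum_j(\eta_i+\eta_j)\|\Psi(\mathbf x_j)\|\le C(\eta_i+\|\eta\|_n), \tag{12}$$

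and (6) follows. □

### A.3 PROOF FOR LEMMA 3

Let $q(\mathbf x)=\mathbf x$, let $T$ act on $q$ coordinatewise, and put $Z_k=\sum_{i\le n_l}\sigma_iT^kq(\mathbf x_i)\in\mathbb R^d$. Then

$$\sum_{i\le n_l}\sigma_ih(\mathbf x_i)=\sum_k\theta_k\langle\mathbf w,Z_k\rangle\le BM\max_{k\le K}\|Z_k\|.$$

The numbers $a_k=\mathbb E\|Z_k\|^2=n_l\|T^kq\|^2$ are nonincreasing, and $a_0\le n_ldc_{\mathcal X}^2$. By Jensen's inequality, it suffices to prove $\mathbb E\max_{k\le K}\|Z_k\|^2\le\ell_Ka_0$. This is trivial for $K=0$.

For $K\ge1$, each $Z_k$ equals $Z_{K-1}$ or $Z_K$ plus a sum of distinct differences $Z_{j-1}-Z_{j+1}$ with $1\le j<K$. By Cauchy–Schwarz,

$$\max_{k\le K}\|Z_k\|^2\le\Bigl(2+\sum_{j=1}^{K-1}\frac1j\Bigr)\Bigl(\frac{\|Z_{K-1}\|^2+\|Z_K\|^2}2+\sum_{j=1}^{K-1}j\|Z_{j-1}-Z_{j+1}\|^2\Bigr).$$

By convexity of $1/s$, the first factor is at most $2+\int_{1/2}^{K-1/2}ds/s=\ell_K$. Since $T$ is self-adjoint, $\mathbb E\langle Z_{j-1},Z_{j+1}\rangle=a_j$. The expectation of the second factor is therefore at most

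$$a_{K-1}+\sum_{j=1}^{K-1}j(a_{j-1}-2a_j+a_{j+1})=a_0-(K-1)(a_{K-1}-a_K)\le a_0.\qquad\square$$

### A.4 PROOF OF THEOREM 1

Take $C\ge\sqrt{C_0}$. If $n<C_0t$, then $\rho\ge1$ and there is nothing to prove. Otherwise, (3) and the conclusion of Lemma 2 hold together with probability at least $1-\delta$. On that event, (3) and Lemma 3 give

$$R(h)-\hat R(h)\le2BMc_{\mathcal X}\sqrt{d\,\ell_K/n_l}+\sqrt{t/(2n_l)}. \tag{13}$$

The loss in $\hat R$ is 1-Lipschitz, so Lemmas 1 and 2 give

$$\hat R(h)-\hat R(\hat h)\le\frac1{n_l}\sum_{i\le n_l}|\hat h(\mathbf x_i)-h(\mathbf x_i)|\le CB\bigl(Mr+L_M\sqrt d\,c_{\mathcal X}\bigr)\sqrt{t/n}. \tag{14}$$

Both inequalities hold for all admissible parameters. Add them and use $\ell_K<2\log(2K+2)$. □

### A.5 PROOF OF PROPOSITION 2

Here $C'$ denotes constants that depend only on $\kappa$ and $\delta$. We may assume that $n$ exceeds such a constant, since otherwise we can make $\rho\ge1$. Put $r=\sqrt d\,c_{\mathcal X}$ in the definition of $\Psi$. Then $\|f\|\le Br$ and $\mathbb E\|\Psi(\mathbf x)\|^2\le1+\kappa^2$, and the proofs of (4), (10) and (13) are unchanged.

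Apply the exponential argument of A.2 to the first component of $F$ alone. It gives $\min_i\hat D_i\ge\frac12$ with probability at least $1-\delta/4$. For the full vector, adding conditional variances gives $\mathbb E\eta_i^2\le C/n$. By Markov's inequality, with probability at least $1-\delta/4$,

$$n\|\eta\|_{n_l}^2+n\|\eta\|_n^2+\frac1n\sum_j\|\Psi(\mathbf x_j)\|^2\le C'.$$

The first inequality of (12) and Cauchy–Schwarz then give $\|\varepsilon\|_{n_l}+\|\varepsilon\|_n\le C'/\sqrt n$.

On $[-\frac12,\frac12]$ we have $|G''|\le M\max_jj(j-1)2^{2-j}=3M$. Together with (11), this gives $\Lambda\le6L_M/a^2+3aM$ for every $a\in(0,\frac12]$. Also $|\theta_1|\le L_M$ and $\Gamma\le|G(1)|+2\Lambda\le2L_M+2\Lambda$. By (10), the right side of (14) can be replaced by

$$C'B\sqrt d\,c_{\mathcal X}\,(L_M/a^2+aM)/\sqrt n.$$

The numbers $\sqrt{2\log(2K+2)}-\sqrt{\ell_K}$ are positive and tend to infinity, so their infimum $\gamma$ is positive. Take $a=\min(\frac12,\gamma/C')$. The term containing $aM$ then fits in the gap between the complexity terms of (13) and (7). □

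### A.6 PROOF OF PROPOSITION 3

In all three examples, $g(s)=s$, $K=M=L_M=1$ and $n_l=n$, and the loops have weight 1. Each has $h=0$, so that $R(h)=1$.

*Case 1.* Let $\mathbf x=(y,1/k)$, where $y$ is a uniform sign and $k\ge1$ is an independent integer with probabilities $p_k\propto k^{-3/2}$. Let $A=1$ between points with the same $k$, and $A=0$ otherwise. Take $\mathbf w=(1,0)$ and $B=1$.

A node that shares its value of $k$ with no other node has $\hat h(\mathbf x_i)=y_i$, and hence zero loss. The fraction of such nodes has mean $\sum_kp_k(1-p_k)^{n-1}$. The terms with $k\ge n^{2/3}$ show that this mean is at least $cn^{-1/3}$ for an absolute $c>0$. Changing one node changes the fraction by at most $2/n$. By McDiarmid's inequality, $R(h)-\hat R(\hat h)\ge cn^{-1/3}/2$ with probability tending to 1. For fixed $\delta$ and $\tau$, the claimed bound is $\mathcal O(n^{-1/2})$.

*Cases 2 and 3.* Let $d=1$, $A\equiv1$ and $y\equiv1$, and let $x$ have a symmetric law. Then $\hat h=\frac wn\sum_ix_i$ at every node. By symmetry of $\sum_{i\ge2}x_i$, we have $\hat R(\hat h)=0$ with probability at least $\frac12\Pr(wx_1\ge n)$.

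For case 2, take $w=B=1$ and $\Pr(x\ge s)=s^{-4}/2$ for $s\ge1$. For case 3, take $w=B=n$, and let $x=\pm1$ with probability $n^{-4}/2$ each and $x=0$ otherwise, so that $c_{\mathcal X}=n^{-2}$.

In both cases, $R(h)-\hat R(\hat h)=1$ with probability at least $n^{-4}/4$. With $\delta=\tau=n^{-5}$, the claimed bound on this difference tends to zero and may fail only with probability $\mathcal O(n^{-5})$. This is a contradiction for large $n$. □
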